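\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\def\bX{\mathbf{X}}
\def\R{\mathbb{R}}
\def\HH{\mathbb{H}}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{rem}[theo]{Remark}

\begin{document}

\title{\bf Identification in a Heteroscedastic Transformation Model without Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Under conditions on the error density and on the joint range of the regression and scale functions, the transformation in the fully nonparametric heteroscedastic model is shown to be unique, up to affine maps, even among non-monotone and discontinuous competitors, unless the error is Cauchy distributed. A competitor only has to be bounded from one side on one interval, and for normal and Student errors it only has to be measurable. For Cauchy errors all solutions are determined: they correspond to the inner functions of the upper half plane.
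\end{abstract}

\section{Introduction}

Suppose that a real response $Y$ and a vector of covariates $\bX$ satisfy
\begin{equation}\label{model}
h(Y)=g(\bX)+\sigma(\bX)\varepsilon,
\end{equation}
where $h$ is strictly increasing, $\sigma>0$ and $\varepsilon$ is independent of $\bX$. Can the same pair $(Y,\bX)$ satisfy a second equation
\begin{equation}\label{model2}
\tilde h(Y)=\tilde g(\bX)+\tilde\sigma(\bX)\tilde\varepsilon
\end{equation}
with a function $\tilde h$ that is not monotone? In other words, is monotonicity needed to identify the model, or does it follow from the distribution of the data?

Identification theory for transformation models has been developed for invertible transformations. After the parametric proposal of \citet{BC}, nonparametric results for homoscedastic errors were obtained by \citet{Hor}, \citet{EHN} and \citet{CKC}. Related uniqueness results for monotone rescalings of families of curves go back to \citet{Lev70,Lev72}. The fully nonparametric heteroscedastic model (\ref{model}) was identified by \citet{Klo} and estimated by \citet{Klo2}. There, all competing solutions are continuously differentiable with positive derivative, and $h$ is recovered from a differential equation for the conditional distribution function. Invertibility is also assumed in the post-nonlinear causal model of \citet{ZH}. By contrast, the algorithm of \citet{BF} searches over arbitrary transformations of the response, but it defines its target by a least squares criterion and not by independence.

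It is shown here that one error distribution has to be set apart. If $\varepsilon$ is Cauchy distributed, then $-1/h$, $h-1/h$ and $\tan h$ solve (\ref{model2}) as well. This follows from classical facts: see \citet{PW} and in particular \citet{Let}, who determined all measurable functions that send every Cauchy law to a Cauchy law. In the converse direction, \citet{Kni}, \citet{KM} and \citet{DS} characterised the Cauchy family as the location-scale family that is preserved by fractional linear maps or by inversions, and \citet{Has} extended this to certain rational maps. These characterisations need no density, but they prescribe the form of the map, and they assume that the family is mapped into itself. In the identification problem the map is unknown, the law of $\tilde\varepsilon$ is unknown, and only those locations and scales are available that the covariates generate.

The result below allows for all three difficulties. Under its assumptions, the only solutions of (\ref{model2}) for non-Cauchy errors are the unavoidable ones, $\tilde h=c_0+c_1h$ with $c_1\neq0$. In particular, the usual condition $\operatorname{Var}(\varepsilon)=1$ is more than a normalisation once monotonicity is dropped, since it excludes the exceptional law.

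Section \ref{idea} lists the assumptions, explains the argument and states the theorem, together with examples on the role of the assumptions. Section \ref{conclusion} describes what remains open. Auxiliary results and the proof are given in the Appendix.

\section{The Idea and the Result}\label{idea}

A Borel function $\tilde h:\R\to\R$ is called a \emph{solution} if (\ref{model2}) holds almost surely for some measurable functions $\tilde g$ and $\tilde\sigma>0$ and some nondegenerate $\tilde\varepsilon$ independent of $\bX$. Neither a density nor moments are required of $\tilde\varepsilon$. The following assumptions concern model (\ref{model}) only.
\begin{enumerate}[label=(\textbf{A\arabic*})]
\item\label{A1} Equation (\ref{model}) holds with an increasing homeomorphism $h$ of $\R$, measurable functions $g$ and $\sigma>0$, and an error $\varepsilon$ independent of $\bX$.
\item\label{A2} The error $\varepsilon$ has a continuous and strictly positive density $f$.
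\item\label{A3} There are $C_0,\delta>0$ such that $f(se)\leq C_0s^{-1-\delta}f(e)$ for all $s\geq1$ and $|e|\geq1$.
\end{enumerate}
The tail condition \ref{A3} holds for all positive log-concave densities, for all Student densities and for finite mixtures of these.

Let $\HH=\R\times(0,\infty)$, which is identified with the complex upper half plane when convenient. Let $D\subseteq\HH$ be the support of the law of $(g(\bX),\sigma(\bX))$. The last assumption trades regularity of $f$ against the size of $D$.
\begin{enumerate}[label=(\textbf{A4})]
\item\label{A4} One of the following two conditions holds.
\begin{enumerate}[label=(\roman*)]
\item For some $\theta>0$ the density $f$ extends holomorphically to the region $\{\zeta:|\Im\zeta|<\theta(1+|\Re\zeta|)\}$, where it satisfies $|f(\zeta)|\leq C(1+|\zeta|)^{-1-\theta}$. Moreover, zero is the only real analytic function on $\HH$ that vanishes on $D$.
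\item $D=\HH$.
\end{enumerate}
\end{enumerate}
Normal, logistic, hyperbolic secant and Student densities and their finite mixtures have the extension required in (i). The condition on $D$ holds whenever $D$ has positive Lebesgue measure, however small.

It can also hold for a scalar covariate. For example, let $g(x)=x$ and $\sigma(x)=1+x^p$ with an irrational $p>0$, and let the support of the covariate be any nondegenerate interval in $(0,\infty)$. An analytic function $u$ that vanishes on $D$ satisfies $u(x,1+x^p)=0$ for all $x>0$. Since the exponents $j+lp$, $j,l\in\mathbb{N}_0$, are distinct, all Taylor coefficients of $u$ at $(0,1)$ vanish.

\subsection{From the Covariates to the Whole Half Plane}

For $z=(a,b)\in\HH$ let $\mu_z$ be the law of $a+b\varepsilon$, with density $f_z(x)=b^{-1}f((x-a)/b)$. Two laws are of the same \emph{type} if one is the image of the other under an increasing affine map. Given a solution $\tilde h$, put
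$$\psi=\tilde h\circ h^{-1}$$
and let $\eta$ be distributed as $\tilde\varepsilon$. Conditioning on $\bX$ shows that $\psi(a+b\varepsilon)$ is of the type of $\eta$ for almost every value $(a,b)$ of $(g(\bX),\sigma(\bX))$.

A type is determined by the expectations of affine invariant statistics of independent samples. In case (i) these expectations are analytic in $z$, however irregular $\psi$ may be. This leads, in Lemma \ref{continuation}, to continuous functions $A$ and $B>0$ with
\begin{equation}\label{global}
\psi(a+b\varepsilon)\overset{d}{=}A(z)+B(z)\eta\qquad\textup{for all }z=(a,b)\in\HH.
\end{equation}
Hence one may let $b$ tend to zero even if $\sigma$ is bounded away from zero.

\subsection{The Role of the Cauchy Distribution}

The proof proceeds as follows. If $\psi\leq M$ on an interval, then values above $M$ can only be reached through the tails of $f$. Comparing these tails for two nearby locations gives a Harnack inequality for $M-\psi$. It forces $\psi$ to be continuous and strictly monotone, say increasing, on some interval $I$.

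Next, let $a\in I$, let $b$ be small and consider the rescaled function
\begin{equation}\label{rescaled}
\psi_z(e)=\frac{\psi(a+be)-A(z)}{B(z)}.
\end{equation}
It turns out that $\eta$ can be taken to have the distribution function $F$ of $\varepsilon$. Whatever $\psi$ does outside $I$, its leading effect near $a$ is to shift all probability levels by the same small amount $c(z)$. Thus
$$\psi_z(e)\approx F^{-1}\big(F(e)+c(z)\big)\approx e+\frac{c(z)}{f(e)}.$$
These approximations describe the same function $\psi$ at different locations and scales. They are compatible only if $c(z)$ is negligible, or if the span of $1$, $e$ and $1/f(e)$ is invariant under affine substitutions. In the first case $\psi$ is affine. In the second case $1/f$ is a quadratic polynomial, so that $f$ is a Cauchy density.

To describe the latter case, call a holomorphic map $\Phi:\HH\to\HH$ \emph{inner} if its boundary values $\Phi(a)=\lim_{b\searrow0}\Phi(a+ib)$ are real for almost all $a\in\R$. Cauchy and Student distributions are understood up to location and scale.

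\begin{theo}\label{main}
Assume \ref{A1}--\ref{A4}.
\begin{enumerate}[label=\alph*)]
\item Suppose that $\varepsilon$ is not Cauchy distributed. Let $\tilde h$ be a solution that is bounded from above or from below on some nonempty open interval. Then there are $c_0\in\R$ and $c_1\neq0$ such that
\begin{equation}\label{affine}
\tilde h(Y)=c_0+c_1h(Y)\quad\textup{almost surely}.
\end{equation}
\item Suppose that $f$ extends to an entire function with
\begin{equation}\label{entire}
\int|f(e+is)|\,de\leq\exp\big(C(1+|s|)^p\big)\quad\textup{for all }s\in\R
\end{equation}
and some $C,p>0$. Then every solution satisfies (\ref{affine}).
\item If $\varepsilon$ has a Student distribution with $k\neq1$ degrees of freedom, then every solution satisfies (\ref{affine}).
\item If $\varepsilon$ is Cauchy distributed, then $\tilde h$ is a solution if and only if $\tilde h(Y)=\pm\Phi(h(Y))$ almost surely for an inner function $\Phi$ and a fixed sign. In this case $\tilde\varepsilon$ is Cauchy distributed, too.
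\end{enumerate}
\end{theo}
The proof is given in Appendix \ref{proof}. In part d), the description by inner functions is that of \citet{Let} once $\tilde\varepsilon$ is known to be Cauchy. The new assertion is that no other law of $\tilde\varepsilon$ can occur.

The first of the following two remarks concerns the scope of the theorem, and the second shows what can go wrong without its assumptions.

\begin{rem}\label{scope}\rm
\begin{enumerate}[label=\alph*)]
\item Part a) applies to every solution with at least one point of continuity. Part b) covers normal errors, finite normal mixtures and densities of the form $\exp(-\textup{polynomial})$.
\item If (\ref{affine}) holds and both errors have mean zero and variance one, then taking conditional means and variances gives $\tilde g(\bX)=c_0+c_1g(\bX)$, $\tilde\sigma(\bX)=|c_1|\sigma(\bX)$ and $\tilde\varepsilon=\operatorname{sign}(c_1)\varepsilon$. So all components of the model are identified.
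\item Locally bounded solutions satisfy (\ref{affine}) even for Cauchy errors. Indeed, the imaginary part of an inner function is a multiple of $b$ plus the Poisson integral of a positive singular measure. At almost every $a$ with respect to this measure, $\Im\Phi(a+ib)\to\infty$ as $b\to0$. But $\Im\Phi(a+ib)$ is the scale of $\psi(a+b\varepsilon)$ for standard Cauchy $\varepsilon$, and these variables are tight if $\psi$ is locally bounded. Hence the measure vanishes.
\item With $h(y)=y$ and $D=\HH$, part a) characterises the Cauchy law. Among the densities satisfying \ref{A2} and \ref{A3}, only the Cauchy densities admit a function that is bounded from one side on an interval, is not almost everywhere affine, and maps their location-scale family into some location-scale family.
\item The extreme value density, which belongs to the proportional hazards model, does not have the extension in \ref{A4}(i). Part a) nevertheless holds for it whenever $D$ has an interior point, see Remark \ref{gumbel}.
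\end{enumerate}
\end{rem}

\begin{rem}\label{examples}\rm
\begin{enumerate}[label=\alph*)]
\item \emph{Some condition on $D$ is needed.} Let $Y=g(\bX)+\varepsilon$ with $f(e)=1/(\pi\cosh e)$, so that $F(e)=\frac2\pi\arctan(\exp e)$. For $y>0$ the subtraction formula for the arctangent gives
$$P(|Y|\leq y\,|\,\bX)=\frac2\pi\arctan\frac{\sinh y}{\cosh g(\bX)}.$$
Therefore
$$\log|\sinh Y|=\log\cosh g(\bX)+\tilde\varepsilon,$$
where $\tilde\varepsilon$ is independent of $\bX$ and distributed as $\varepsilon$. Without monotonicity, this homoscedastic model is not even identified among homoscedastic models.
\item \emph{Smoothness of $f$ is not enough in \ref{A4}(i).} Let $f$ be smooth and positive, constant on $[-2,2]$, with normal tails, and let $D=[-1,1]\times[1,2]$. Let $\psi$ be the continuous function that equals the identity outside $[-1,1]$ and has slopes $3,-3,3$ on the three thirds of $[-1,1]$. It preserves $\mu_z$ for all $z\in D$, so $\psi\circ h$ is a solution.
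\item \emph{Analyticity of $f$ is not enough either.} Let $f(e)$ be proportional to $v(e)+v(e+4\pi)$, where $v(e)=(\sin(e/8)/e)^4$. This density is entire and positive, satisfies \ref{A3} and has finite variance. Its characteristic function vanishes outside $[-\frac12,\frac12]$. If $\sigma\geq1$, then $h(Y)$ is conditionally uniform modulo $2\pi$. So $\sin h$ is a solution, with constant $\tilde g$ and $\tilde\sigma$.
\item \emph{Monotonicity cannot simply be dropped for both solutions.} Let $(h_1,h_2):\R\to\R^2$ be a continuous surjection with a Borel right inverse $S$. If $W_1$ and $W_2$ follow any two location-scale models given $\bX$, then $Y=S(W_1,W_2)$ satisfies $h_1(Y)=W_1$ and $h_2(Y)=W_2$.
\end{enumerate}
\end{rem}

\section{Conclusion and Outlook}\label{conclusion}

When location and scale vary sufficiently freely, a monotone transformation in model (\ref{model}) is determined by the independence of error and covariates, with almost no restriction on its competitors. The Cauchy law is the only exception, and for it the set of solutions is known completely. At the population level, a method that fits the model by making the standardised residuals independent of the covariates therefore does not need a monotonicity constraint in this setting.

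Two questions are not answered here. First, for errors outside parts b)--d) of Theorem \ref{main}, solutions that are unbounded from above and from below on every interval have not been excluded. Such solutions exist for Cauchy errors, where they arise from singular measures with full support. It is conjectured that they exist for no other error satisfying the assumptions. Second, \ref{A4} does not cover sets $D$ inside the zero set of a nonzero analytic function, such as a parabola. Remark \ref{examples} a) shows that further exceptional errors appear when $D$ lies on a line, and it would be interesting to classify them.

\appendix

\section{Functions Mapping One Type into Another}

Let $\nu$ be the law of $\eta$ and $G$ its distribution function. The letters $c$ and $C$ without an argument denote positive constants that may change from line to line. For a bounded Borel function $\kappa:\R^m\to\mathbb{C}$ define
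$$u_\kappa(z)=\int\kappa\big(\psi(x_1),\dots,\psi(x_m)\big)\prod_{j=1}^mf_z(x_j)\,dx_1\cdots dx_m.$$
By Scheff\'e's lemma, $z\mapsto f_z$ is continuous in $L^1$, so $u_\kappa$ is continuous. If $f$ has the extension in \ref{A4}(i), then $u_\kappa$ is real analytic. Indeed, for $(a,b)$ in a small complex neighbourhood of a point of $\HH$, all numbers $(x-a)/b$ with $x\in\R$ lie in the region of holomorphy, and $|f_z(x)|\leq C(1+|x|)^{-1-\theta}$ uniformly in that neighbourhood.

\begin{lemma}\label{continuation}
Assume \ref{A1}, \ref{A2} and \ref{A4}, and let $\tilde h$ be a solution. Then (\ref{global}) holds with continuous functions $A$ and $B>0$.
\end{lemma}
\textbf{Proof:} Let $\kappa$ be invariant under $(t_j)_j\mapsto(p+qt_j)_j$ for all $p\in\R$ and $q>0$. Computing the conditional law of $\tilde h(Y)$ given $\bX$ from (\ref{model}) and from (\ref{model2}) shows that
$$u_\kappa\big(g(\bX),\sigma(\bX)\big)=\int\kappa\,d\nu^{\otimes m}\quad\textup{almost surely}.$$
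By continuity $u_\kappa$ equals this constant on $D$, and by \ref{A4} on all of $\HH$.

Fix $z$ and let $T_1,T_2,\dots$ be independent copies of $\psi(a+b\varepsilon)$. It follows that the event $\{T_1<T_2\}$ has the same positive probability as for a sample from $\nu$. It also follows that, conditionally on this event, the sequence
$$\Big(\frac{T_j-T_1}{T_2-T_1}\Big)_{j\geq3}$$
has the same law as for a sample from $\nu$. The empirical distributions of this sequence converge almost surely to a law of the type of $T_1$. For a sample from $\nu$ they converge to a law of the type of $\nu$. Hence the two types agree, which is (\ref{global}). The functions $A$ and $B$ are unique and continuous by the convergence of types theorem.\hfill$\square$

\begin{rem}\label{gumbel}\rm
Assumption \ref{A4} enters the proof of Theorem \ref{main} only through Lemma \ref{continuation}. The lemma also holds for $f(e)=\exp(e-\exp e)$ if $D$ has an interior point. To see this, let $z$ vary in a compact subset of $\HH$. For complex perturbations $\zeta$ with $|\zeta|\leq c/(1+\max(x,0))$ one has
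$$|f_{z+\zeta}(x)|\leq C\exp\big(-c|x|-c\exp(cx)\big).$$
Since $\sup_{x\geq0}(1+x)^n\exp(-c\exp(cx))\leq(C\log(n+2))^n$, Cauchy's estimates bound the $L^1$-norms of the derivatives of order $n$ of $z\mapsto f_z$ by $C^{n+1}n!\log^n(n+2)$. By Leibniz' rule, the derivatives of $u_\kappa$ satisfy a bound of the same form. As $\sum_n1/(n\log n)=\infty$, the Denjoy--Carleman theorem shows that $u_\kappa$ is quasi-analytic on every segment in $\HH$. Thus $u_\kappa$ is constant if it is constant on an open set, and the proof above applies.
\end{rem}

Property (\ref{global}) is preserved, with suitably changed $A$ and $B$, if $\psi$ is modified on a null set, if an increasing affine map is applied to $\psi$, $\eta$ or $\varepsilon$, or if $(\psi,\eta)$ is replaced by $(-\psi,-\eta)$. These changes will be used as normalisations.

\begin{lemma}\label{basic}
Assume \ref{A2} and (\ref{global}) with nondegenerate $\eta$ and continuous $A$ and $B$.
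\begin{enumerate}[label=\alph*)]
\item For almost all $a$, one has $A(a,b)\to\psi(a)$ and $B(a,b)\to0$ as $b\to0$.
\item $\psi$ is not constant on any set of positive measure, and $G$ is continuous and strictly increasing.
\item For every $\lambda>1$ there is $C_\lambda$ such that $C_\lambda^{-1}\leq B(a,\lambda b)/B(a,b)\leq C_\lambda$ on $\HH$.
\end{enumerate}
\end{lemma}
\textbf{Proof:} a) Let $a$ be a Lebesgue point of $\arctan\psi$. Since $f$ is locally bounded, $\psi(a+b\varepsilon)\to\psi(a)$ in probability, and hence $A+B\eta\to\psi(a)$ in probability. For an independent copy $\eta'$ of $\eta$ this gives $B(\eta-\eta')\to0$. So $B\to0$ and $A\to\psi(a)$.

b) Suppose that $\psi$ is constant on a set $E$ of positive measure. At a density point $a$ of $E$ one has $\mu_{a,b}(E)\to1$. So $\nu$ has atoms of mass arbitrarily close to one and is degenerate, a contradiction. Consequently $\nu$ has no atoms.

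The measures $\mu_z$ are equivalent, so the closed set $A(z)+B(z)\operatorname{supp}\nu$ does not depend on $z$. Suppose that $s$ is a finite endpoint of a component of $\R\setminus\operatorname{supp}\nu$. Then the continuous function $A+Bs$ takes its values among the countably many endpoints of components of the complement of that closed set. It is therefore constant, and by a) so is $\psi$ almost everywhere. This is impossible, hence $\operatorname{supp}\nu=\R$.

c) The number $\vartheta=\sup_E|\mu_{a,b}(E)-\mu_{a,\lambda b}(E)|$ is smaller than one and does not depend on $(a,b)$. Choose a bounded interval $J$ with $\nu(J)>(1+\vartheta)/2$. Let $z,z'$ be the points $(a,b)$ and $(a,\lambda b)$ in either order, and put $E=\psi^{-1}(A(z')+B(z')J)$. Then $\mu_{z'}(E)=\nu(J)$ and so $\mu_z(E)>(1-\vartheta)/2$. But $\mu_z(E)$ is the $\nu$-measure of an interval of length $|J|B(z')/B(z)$. Since $G$ is uniformly continuous, this length is bounded away from zero.\hfill$\square$

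\begin{lemma}\label{independent}
Assume \ref{A2} and put $w=1/f$. If $f$ is not a Cauchy density, there is a map $\gamma(e)=\alpha+\beta e$ with $\beta>0$ such that the functions $1$, $e$, $w$ and $w\circ\gamma$ are linearly independent.
\end{lemma}
\textbf{Proof:} The function $w$ is positive with integrable reciprocal, so it is not affine. Suppose that no such $\gamma$ exists. Then $V=\operatorname{span}\{1,e,w\}$ contains all $w\circ\gamma$. As $V$ is closed under locally uniform limits, it contains the mollifications of $w$. These converge to $w$, so one of them is not affine, and hence $w$ is smooth. Taking difference quotients gives $w'\in V$. Thus $w'''=sw''$ for some $s\in\R$, and $w''$ is a nonzero multiple of $\exp(se)$. Since $w(2\,\cdot)\in V$, it follows that $s=0$. So $w$ is a positive quadratic polynomial, and $f$ is a Cauchy density.\hfill$\square$

\section{Proof of Theorem \ref{main}}\label{proof}

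Let $\tilde h$ be a solution. By Lemma \ref{continuation}, $\psi$ satisfies (\ref{global}). The law of $h(Y)$ is equivalent to Lebesgue measure, so (\ref{affine}) means that $\psi$ is affine almost everywhere. The slope cannot vanish by Lemma \ref{basic} b).

\subsection{Proof of Part a)}

After a change of sign, $\psi$ is bounded from above on an open interval $I$.

\medskip\noindent
\emph{Step 1: A Harnack inequality.} Fix $\lambda\geq2$ with $C_0\lambda(\lambda/2)^{-1-\delta}\leq1$. Let $J=(x-3r,x+3r)\subseteq I$, let $M$ be the essential supremum of $\psi$ on $J$, and let $a,a'\in(x-r,x+r)$ and $b\leq r/\lambda$. For $y\notin J$, the numbers
$$e=\frac{y-a}{\lambda b}\qquad\textup{and}\qquad s=\lambda\,\frac{y-a'}{y-a}$$
satisfy $|e|\geq1$ and $s\geq\lambda/2$. Hence \ref{A3} gives
$$f_{a',b}(y)=b^{-1}f(se)\leq C_0\lambda(\lambda/2)^{-1-\delta}f_{a,\lambda b}(y)\leq f_{a,\lambda b}(y).$$
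For $t\geq M$ the set $\{\psi>t\}$ lies outside $J$ up to a null set, so that $\mu_{a',b}(\psi>t)\leq\mu_{a,\lambda b}(\psi>t)$. Since $G$ is strictly increasing, this means
\begin{equation}\label{tails}
\frac{t-A(a',b)}{B(a',b)}\geq\frac{t-A(a,\lambda b)}{B(a,\lambda b)}\qquad\textup{for all }t\geq M.
\end{equation}
Letting $t\to\infty$ gives $B(a',b)\leq B(a,\lambda b)$. The same holds with $a$ and $a'$ interchanged. Together with Lemma \ref{basic} c), this yields
$$B(a',b)\leq B(a,\lambda b)\leq C_\lambda B(a,b)\leq C_\lambda B(a',\lambda b)\leq C_\lambda^2B(a',b).$$
Now put $t=M$ in (\ref{tails}), multiply by $B(a',b)$ and let $b\to0$. By Lemma \ref{basic} a),
\begin{equation}\label{harnack}
M-\psi(a')\geq C_\lambda^{-2}\big(M-\psi(a)\big)\qquad\textup{for almost all }a,a'\in(x-r,x+r).
\end{equation}

\medskip\noindent
\emph{Step 2: Continuity and monotonicity on an interval.} As in elliptic regularity theory, (\ref{harnack}) implies continuity and a maximum principle. Fix $x\in I$, and let $M_r$ and $m_r$ be the essential supremum and infimum of $\psi$ on $(x-r,x+r)$. For small $r$, (\ref{harnack}) reads
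\begin{equation}\label{osc}
M_{3r}-m_r\leq C_\lambda^2(M_{3r}-M_r).
\end{equation}
In particular $m_r$ is finite. So $M_r$ decreases to a finite limit as $r\searrow0$, and (\ref{osc}) shows that $m_r$ has the same limit. As a function of $x$, this limit is both upper and lower semicontinuous, and it agrees with $\psi$ almost everywhere. Hence $\psi$ may be assumed to be continuous on $I$.

At a local maximum $x$ one would have $M_{3r}=M_r$ for small $r$. By (\ref{osc}), $\psi$ would be constant near $x$, contrary to Lemma \ref{basic} b). So on every compact subinterval of $I$ the maximum of $\psi$ is attained only at endpoints. If $\psi$ is not strictly decreasing on $I$, there are $x<x'$ with $\psi(x)\leq\psi(x')$. For $x'\leq y<y'$ in $I$, the maximum over $[x,y']$ is then attained only at $y'$, so $\psi(y)<\psi(y')$. After shrinking $I$ and possibly changing the sign, it can therefore be assumed that $I$ is bounded and that $\psi$ is continuous and strictly increasing on $I$.

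\medskip\noindent
\emph{Step 3: The two errors are of the same type.} From now on, limits and Landau symbols refer to $b\to0$. They are uniform for $a$ in compact subsets of $I$ and $e$ in bounded sets. Recall $\psi_z$ from (\ref{rescaled}). If $a$ and $a+be$ lie in $I$, then
\begin{equation}\label{levels}
G(\psi_z(e))=\mu_z\big(\psi\leq\psi(a+be)\big)=F(e)+c(z)+r_z(e),
\end{equation}
where
\begin{align*}
c(z)&=\mu_z\big(I^c\cap\{\psi\leq\psi(a)\}\big)-\mu_z\big((-\infty,\inf I]\big),\\
r_z(e)&=\mu_z\big(I^c\cap\{\psi\leq\psi(a+be)\}\big)-\mu_z\big(I^c\cap\{\psi\leq\psi(a)\}\big).
\end{align*}
The function $r_z$ is nondecreasing. Both $|c(z)|$ and $|r_z(e)|$ are at most $\mu_z(I^c)$, which tends to zero. Thus $\psi_z\to T:=G^{-1}\circ F$.

For $\gamma(e)=\alpha+\beta e$ with $\beta>0$, put $z'=(a+b\alpha,b\beta)$. By definition,
\begin{equation}\label{cocycle}
\psi_z(\gamma(e))=\frac{A(z')-A(z)}{B(z)}+\frac{B(z')}{B(z)}\,\psi_{z'}(e).
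\end{equation}
Taking ratios of increments and passing to the limit shows that
$$\omega=\frac{T(\alpha+\beta)-T(\alpha)}{T(\alpha)-T(\alpha-\beta)}>0$$
depends neither on $\alpha$ nor on $\beta$. The choice $\beta=1$ shows that the increments $T(j+1)-T(j)$ form a geometric sequence with ratio $\omega$. The choice $\beta=2$ then gives $\omega^2=\omega$. So $\omega=1$, and the continuous function $T$ is affine. After an affine change of $\eta$ one has
$$G=F\qquad\textup{and}\qquad\psi_z(e)\to e.$$
In particular, $B(z')/B(z)\to\beta$ by (\ref{cocycle}), and $B(z)=O(1)$ by (\ref{rescaled}).

\medskip\noindent
\emph{Step 4: $\psi$ is affine on $I$.} Let $a$ vary in a compact set $K\subset I$ and let $d$ be the distance from $K$ to $I^c$. For $y\notin I$ and $b\leq d$, \ref{A3} gives $f_z(y)\leq C_0(b/d)^\delta f_{a,d}(y)$. The image of $\mu_{a,d}$ under $\psi$ has a density bounded by $\|f\|_\infty/\min_{a\in K}B(a,d)<\infty$. Therefore
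$$|r_z(e)|\leq Cb^\delta|\psi(a+be)-\psi(a)|=O(\rho(z)),\qquad\textup{where }\rho(z):=b^\delta B(z).$$
Since $F^{-1}$ is continuously differentiable, (\ref{levels}) yields, with $w=1/f$,
\begin{equation}\label{expansion}
\psi_z(e)=e+c(z)w(e)+o(|c(z)|)+O(\rho(z)).
\end{equation}

Fix $\gamma$ as in Lemma \ref{independent} and note that $\rho(z')=O(\rho(z))$. There are finite linear combinations $\Lambda_1,\Lambda_2$ of point evaluations that annihilate the affine functions and satisfy
$$\Lambda_1(w\circ\gamma)=\Lambda_2(w)=1,\qquad\Lambda_1(w)=\Lambda_2(w\circ\gamma)=0.$$
Insert (\ref{expansion}) on both sides of (\ref{cocycle}) and apply $\Lambda_1$ and $\Lambda_2$. Since $B(z')/B(z)\to\beta$, this gives
$$|c(z)|+|c(z')|=o\big(|c(z)|+|c(z')|\big)+O(\rho(z)).$$
Hence $c(z)=O(\rho(z))$, and
\begin{equation}\label{almostaffine}
\psi_z(e)=e+O\big(b^\delta B(z)\big).
\end{equation}

Now use (\ref{cocycle}) for the map $e\mapsto2e$ at $e=0$ and $e=1$. By (\ref{almostaffine}) and $B(z)=O(1)$,
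$$\frac{B(a,b)}{b}=\frac{B(a,2b)}{2b}\big(1+O(b^\delta)\big).$$
The error terms are summable over dyadic scales, so iteration gives $B(a,b)=O(b)$. Another application of (\ref{almostaffine}) leads to
$$\psi(a+b)-2\psi(a)+\psi(a-b)=O\big(b^\delta B(z)^2\big)=O(b^{2+\delta}).$$
By Schwarz's theorem, a continuous function whose second symmetric derivative vanishes throughout an interval is affine there. After an affine change of $\psi$, one thus has $\psi(x)=x$ on $I$.

\medskip\noindent
\emph{Step 5: $\psi$ preserves $\mu_z$ for small $b$.} Let $K\subset I$ be a nondegenerate compact interval. For $a\in K$ and $a+be\in I$,
$$\psi_z(e)=e+p_z+q_ze\qquad\textup{with}\qquad p_z=\frac{a-A(z)}{B(z)}\to0,\quad q_z=\frac{b}{B(z)}-1\to0.$$
By (\ref{levels}), $F(e+p_z+q_ze)-F(e)$ is nondecreasing in $e\in(I-a)/b$. Suppose that $(p_z,q_z)\neq0$ along a sequence with $a\in K$ and $b\to0$. Divide by $|p_z|+|q_z|$ and pass to a subsequence. This shows that $(p+qe)f(e)$ is nondecreasing on $\R$ for some $(p,q)\neq0$. By \ref{A3} this function tends to zero at both ends, so it vanishes identically, a contradiction.

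Hence there is $b_0>0$ such that $(A(z),B(z))=z$ on $U=\operatorname{int}(K)\times(0,b_0)$. In other words, $\psi$ preserves $\mu_z$ for all $z\in U$.

\medskip\noindent
\emph{Step 6: $\psi$ is the identity.} This step starts with a standard sufficiency argument. For $z,z_0\in U$ let $L=f_z/f_{z_0}$, and take expectations under $\mu_{z_0}$. For bounded Borel $\varphi$, Step 5 gives
$$E[L\,\varphi(\psi)]=E[L\varphi]=E[L(\psi)\varphi(\psi)].$$
So $E[L\,|\,\psi]=L\circ\psi$. Moreover, $E[\sqrt{L\circ\psi}]=E[\sqrt L]$. The case of equality in Jensen's inequality yields $L\circ\psi=L$ almost everywhere.

Apply this to a countable dense set of points $z$ and use the continuity of $f$. For almost every $x$ there is then a constant $C_x$ with
$$f\Big(\frac{x-a}{b}\Big)=C_x\,f\Big(\frac{\psi(x)-a}{b}\Big)\qquad\textup{for all }(a,b)\in U.$$
If $\psi(x)\neq x$, the two arguments of $f$ are local coordinates on $U$. Varying the first while fixing the second shows that $f$ is locally constant on $\{(x-a)/b:(a,b)\in U\}$. This set is an unbounded interval, which is impossible for a positive density. Thus $\psi(x)=x$ almost everywhere.\hfill$\square$

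\subsection{Proof of Part b)}

By (\ref{entire}), every $u_\kappa(\cdot,b)$ extends to an entire function with
\begin{equation}\label{growth}
|u_\kappa(a,b)|\leq\|\kappa\|_\infty\exp\big(mC(1+|\Im a|/b)^p\big).
\end{equation}
(The mean value inequality for $|f|$ provides locally uniform integrable majorants.)

Let $\eta'$ be an independent copy of $\eta$. As $\nu$ has no atoms, $\log|\eta-\eta'|$ is almost surely finite. Hence $E|\eta-\eta'|^{i\tau}\neq0$ for some $\tau>0$. For $\kappa(t_1,t_2)=|t_1-t_2|^{\pm i\tau}$, set to zero on the diagonal, (\ref{global}) gives
\begin{equation}\label{scaleformula}
u_\kappa(z)=B(z)^{\pm i\tau}\,E|\eta-\eta'|^{\pm i\tau}.
\end{equation}
So $B(\cdot,b)^{i\tau}$ and $B(\cdot,b)^{-i\tau}$ extend to entire functions of finite order. Their product is one, so they have no zeros. By Hadamard's factorisation theorem and continuity, $\log B(\cdot,b)$ is a polynomial.

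Cauchy's estimate on discs of radius $b$ and (\ref{growth}) give $|\partial_a\log B(a,b)|\leq C/b$ for real $a$, with $C$ independent of $b$. Thus $\log B(\cdot,b)$ is affine, and its slope $s(b)$ satisfies $|s(b)|\leq C/b$. Lemma \ref{basic} c) implies $s(b)=s(2b)$. Hence $s(b)=\lim_ns(2^nb)=0$, and $B=B(b)$ does not depend on $a$.

Now fix $b$ and choose $\tau>0$ with $E\exp(i\tau B(b)\eta)\neq0$. For $\kappa(t)=\exp(\pm i\tau t)$, the function $u_\kappa(\cdot,b)$ is a nonzero constant multiple of $\exp(\pm i\tau A(\cdot,b))$. The same argument shows that $A(\cdot,b)$ is a polynomial with bounded derivative, that is, an affine function. By Lemma \ref{basic} a), $\psi$ is almost everywhere a limit of affine functions, and so it is affine almost everywhere.\hfill$\square$

\subsection{Proof of Parts c) and d)}

After an affine change of $\varepsilon$, the density $f_z(x)$ is proportional to $b^k((x-a)^2+b^2)^{-(k+1)/2}$, where $k>0$ and $k=1$ is the Cauchy case. Direct differentiation gives
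$$\mathcal{L}f_z(x)=0\qquad\textup{for}\qquad\mathcal{L}=\partial_a^2+\partial_b^2+\frac{1-k}{b}\,\partial_b.$$
This is the equation used by \citet{CS}. The argument below is modelled on the proof that maps preserving harmonic functions are conformal, see \citet{Fug}. Here, however, the equation on the target side is not given and has to be found.

All $u_\kappa$ are real analytic, so $B$ is real analytic by (\ref{scaleformula}). The function $H(p,q)=E\arctan(p+q\eta)$ is smooth on $\HH$, because the derivatives of the integrand are bounded locally uniformly in $(p,q)$. It satisfies $\partial_pH>0$, and $H(A,B)=u_{\arctan}$ is smooth. By the implicit function theorem, $A$ is smooth.

Let $\varphi$ be smooth with compactly supported derivative. Then
$$0=\mathcal{L}\,E\varphi(A+B\eta)=E\big[|\nabla A+\eta\nabla B|^2\varphi''(A+B\eta)+(\mathcal{L}A+\eta\mathcal{L}B)\varphi'(A+B\eta)\big].$$
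For fixed $z$, the function $e\mapsto\varphi'(A+Be)$ is an arbitrary test function. So, in the sense of distributions,
\begin{equation}\label{pearson}
(P_z\nu)'=R_z\nu,\qquad P_z(e)=|\nabla A+e\nabla B|^2,\quad R_z(e)=B\,(\mathcal{L}A+e\mathcal{L}B).
\end{equation}

By Lemma \ref{basic} a) there is a point $z_0$ with $\nabla B(z_0)\neq0$. Then $P_{z_0}$ is a nonnegative polynomial of degree two. Suppose that it has a real root, which may be moved to zero. By (\ref{pearson}), $\nu$ has the density $C_\pm|e|^{r_1}\exp(r_0/e)$ on the two half lines for some $r_0,r_1\in\R$, and $C_\pm>0$ by Lemma \ref{basic} b). Integrability on both sides of zero forces $r_0=0$, and no pure power is integrable on a half line. So there is no real root.

After an affine change of $\eta$, the polynomial $P_{z_0}$ is therefore a multiple of $1+e^2$. By (\ref{pearson}), $\nu$ has a smooth positive density $n$ with
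$$\frac{n'(e)}{n(e)}=\frac{\ell(e)}{1+e^2}$$
for a real polynomial $\ell$ of degree at most one, and $\ell\neq0$ by integrability. For arbitrary $z$, (\ref{pearson}) now reads
\begin{equation}\label{divisibility}
P_z\,\ell=(R_z-P_z')(1+e^2).
\end{equation}
Hence $1+e^2$ divides $P_z$. This means that $|\nabla A|=|\nabla B|$ and $\nabla A\cdot\nabla B=0$ on $\HH$.

Near $z_0$, one of the functions $\pm A+iB$ is thus holomorphic in $a+ib$. After a change of the signs of $\psi$ and $\eta$ (and the corresponding change of $\ell$), it is $\Phi=A+iB$. So $B$ is harmonic near $z_0$, and by analyticity on $\HH$. Its critical points are isolated. On their complement, which is connected, the orientation of $(\nabla A,\nabla B)$ cannot change. So the Cauchy--Riemann equations hold there, and by continuity everywhere. By Lemma \ref{basic} a), $\Phi$ is an inner function with boundary values $\psi$.

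Since $A$ and $B$ are harmonic and $\partial_bA=-\partial_aB$, (\ref{divisibility}) becomes
\begin{equation}\label{drift}
(1-k)\,\frac Bb\,\big(-\partial_aB+e\,\partial_bB\big)=|\nabla B|^2\big(2e+\ell(e)\big)\qquad\textup{for all }e\in\R.
\end{equation}
If $k\neq1$, comparing coefficients shows that $\nabla B$ is everywhere a real multiple of one fixed vector. So $\Phi'=\partial_bB+i\partial_aB$ takes its values in a line and is constant by the open mapping theorem. Hence $\psi$ is affine, which proves c).

If $k=1$, then (\ref{drift}) at $z_0$ gives $\ell(e)=-2e$, so that $\eta$ is Cauchy distributed. This proves the necessity in d).

For the converse, which is due to \citet{Let}, let $\Phi$ be inner and let $\varepsilon$ be standard Cauchy, its location and scale being absorbed into $g$ and $\sigma$. For $\tau>0$ the function $\exp(i\tau\Phi)$ is bounded and holomorphic, so it is the Poisson integral of its boundary values:
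$$E\exp\big(i\tau\Phi(a+b\varepsilon)\big)=\exp\big(i\tau\Re\Phi(a+ib)-\tau\Im\Phi(a+ib)\big).$$
Define $\tilde g+i\tilde\sigma=\Phi(g+i\sigma)$. Then $(\Phi(h(Y))-\tilde g(\bX))/\tilde\sigma(\bX)$ is standard Cauchy conditionally on $\bX$, and hence independent of $\bX$. Thus $\pm\Phi\circ h$ are solutions.\hfill$\square$

\end{document}
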